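\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ov}{\overline}
\newcommand{\vare}{\varepsilon}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\AP}{\mathbf{A_P}}

\begin{document}

\title{Recovery of Fusion Frame Sparse Signals,\\ One Measurement at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
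\maketitle

\begin{abstract}
A fusion frame signal is a list of vectors, each lying in its own known subspace. Ayaz proved that mixed $\ell_1/\ell_2$ minimization recovers a fixed sparse signal of this kind from a number of Bernoulli measurements governed by the incoherence of the subspaces. We give a short, self-contained proof of this theorem. It rests on a single moment recursion, which comes from the binomial theorem, and it needs no matrix or vector Bernstein inequality. It also yields a stronger result: a sum of cosines of angles between the subspaces is replaced by the sum of their squares.
\end{abstract}

\section{Introduction}

Compressed sensing reconstructs sparse vectors from few random linear measurements by convex optimization \cite{CRT,Donoho}. Fusion frames \cite{CK} represent data by a family of subspaces. Boufounos, Kutyniok and Rauhut \cite{BKR} joined the two subjects. In their model a signal has $N$ blocks, each belonging to a known $k$-dimensional subspace, and at most $s$ blocks are nonzero. One observes $m$ linear combinations of the blocks.

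Nearly orthogonal subspaces should make such a signal easier to recover. The main theorem of Ayaz \cite[Theorem~3.1]{Ayaz} confirms this. It says that mixed $\ell_1/\ell_2$ minimization recovers a fixed signal with support $S$, with probability at least $1-\vare$, from
\begin{equation}\label{old}
m\ge C\,(1+\|\Lambda_S\|_\infty)\ln(N)\ln(sk)\ln(\vare^{-1})
\end{equation}
Bernoulli measurements. Here $\Lambda$ is the incoherence matrix of Section~\ref{sec:inco}. The proof in \cite{Ayaz} (see also \cite{AyazThesis}) is the only one known to us. It follows the golfing scheme of D.~Gross \cite{DGross}, which Cand\`es and Plan \cite{CP} brought to sparse recovery. It requires five concentration estimates, derived from Bernstein inequalities for self-adjoint matrices, rectangular matrices and vectors. The uniform guarantee of Ayaz, Dirksen and Rauhut \cite{ADR}, proved through suprema of chaos processes, grows linearly in $k$ and does not imply this theorem. A short proof by exact duals is available for scalar signals \cite{AR}, but the pseudo-inverse it uses obscures the incoherence; see \cite[Remark~3.9]{Ayaz}.

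In this paper we prove the theorem by an elementary argument. We run a damped golfing iteration with one measurement per step. Each block of the iterate is then perturbed by a plain Rademacher sum, and one recursion controls its moments both on and off the support. Applied to a basis, the same iteration also does the work of the matrix estimates in \cite{Ayaz}.

The ingredients have a history. On the support, the iteration is the least mean squares rule \cite{WH}, a relative of the randomized Kaczmarz method \cite{SV}. Our moment inequality is a form of the two-point inequality of Bonami \cite{Bonami} and L.~Gross \cite{LGross}. We take the idea of iterating such an inequality along a product of random matrices from Huang, Niles-Weed, Tropp and Ward \cite{HNTW}; a related use for stochastic gradient descent appears in \cite{LLSW}. What we add is the blockwise recursion, which detects the incoherence, and a recovery lemma that requires nothing beyond that recursion.

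\subsection{Notation}

We write $[N]=\{1,\dots,N\}$ and $\ov S=[N]\setminus S$, and $1_S$ is the indicator function of $S$. The Euclidean norm is $\|\cdot\|_2$ and the spectral norm is $\|\cdot\|$. For block vectors $\bx=(x_j)_{j=1}^N$ and $\bv=(v_j)_{j=1}^N$ with blocks in $\R^d$, put
\[
\la\bx,\bv\ra=\sum_j\la x_j,v_j\ra,\qquad
\|\bx\|_{2,1}=\sum_j\|x_j\|_2,\qquad
\|\bx\|_{2,\infty}=\max_j\|x_j\|_2 .
\]
The restriction of $\bx$ to $S$ is $\bx_S$, and $\supp(\bx)=\{j:x_j\ne0\}$. The vector $\sgn(\bx)$ has blocks $x_j/\|x_j\|_2$ on the support and $0$ elsewhere. For a random vector or scalar $X$ we set $\|X\|_{L_p}=(\E\|X\|_2^p)^{1/p}$. A \emph{random sign} is uniform on $\{-1,1\}$, and a \emph{Bernoulli matrix} has independent random signs as entries.

\section{Background on Fusion Frames}

Let $W_1,\dots,W_N$ be $k$-dimensional subspaces of $\R^d$, with orthogonal projections $P_1,\dots,P_N$. They form a fusion frame if some combination of the $P_j$ with positive weights is positive definite. As in \cite{Ayaz}, this property is never needed. Signals are elements of
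\[
\cH=W_1\times\dots\times W_N ,
\]
and $\bx\in\cH$ is \emph{$s$-sparse} if $|\supp(\bx)|\le s$. We assume $s,k\ge1$ and $N\ge2$. (For $N=1$, any single measurement determines the signal.)

\subsection{Sparse recovery problem}

A matrix $A=(a_{nj})\in\R^{m\times N}$ defines the measurement map
\[
\AP:\cH\to(\R^d)^m,\qquad \AP\bx=\Big(\sum_{j=1}^N a_{nj}x_j\Big)_{n=1}^m .
\]
In particular, $\ker\AP$ always denotes a subspace of $\cH$. Given $\by=\AP\bx$, we solve
\[
(L1)\qquad \min_{\bz\in\cH}\|\bz\|_{2,1}\quad\text{subject to}\quad\AP\bz=\by .
\]
We say that $(L1)$ \emph{recovers} $\bx$ if $\bx$ is its unique minimizer.

\subsection{Incoherence matrix}\label{sec:inco}

The $N\times N$ matrix $\Lambda$ has off-diagonal entries $\|P_jP_i\|$ and zero diagonal. Let $\lambda\le1$ be its largest entry, and let $\Lambda_S$ consist of the columns indexed by $S$. The two norms of interest are
\[
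\|\Lambda_S\|_\infty=\max_{j\in[N]}\sum_{i\in S\setminus\{j\}}\|P_jP_i\|,
\qquad
\nu:=\|\Lambda_S\|_{2,\infty}^2=\max_{j\in[N]}\sum_{i\in S\setminus\{j\}}\|P_jP_i\|^2 .
\]
Comparing terms gives $\nu\le\lambda\|\Lambda_S\|_\infty\le\|\Lambda_S\|_\infty$.

\section{Nonuniform recovery with Bernoulli matrices}

We prove the following strengthening of \cite[Theorem~3.1]{Ayaz}.

\begin{theorem}\label{main}
Fix an $s$-sparse $\bx\in\cH$ with support $S$, and let $\vare\in(0,1)$. If $A$ is an $m\times N$ Bernoulli matrix and
\begin{equation}\label{new}
m\ge\big(2+96\,\|\Lambda_S\|_{2,\infty}^2\ln(N/\vare)\big)\ln(4sk),
\end{equation}
then $(L1)$ recovers $\bx$ with probability at least $1-\vare$.
\end{theorem}

For subspaces of unequal dimensions, the same proof applies with $\sum_{j\in S}\dim W_j$ in place of $sk$.

\paragraph{Comparison with condition \eqref{old}.}
For $sk\ge2$ and $\vare\le1/2$ we have
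\[
1\le\ln(N/\vare)\le3\ln(N)\ln(\vare^{-1}),\qquad \ln(4sk)\le3\ln(sk).
\]
Since $\nu\le\|\Lambda_S\|_\infty$, condition \eqref{old} with $C=864$ implies \eqref{new}. The implication holds for all $sk\ge1$ and $\vare\in(0,1)$ when each logarithm in \eqref{old} is read as at least $\ln2$.

Some such convention is implicit in \cite{Ayaz}. Without it, \eqref{old} would allow $m=1$ when $sk=1$ or when $\vare$ is close to $1$. But if $m=1$, $N=2$ and $W_1=W_2$, the signal $(x_1,0)\ne\mathbf 0$ is never recovered, because $(0,a_{11}a_{12}x_1)$ has the same measurement and the same norm.

\subsection{Recovery lemma}

The zero signal is always recovered, so let $S\ne\emptyset$. Choose an orthonormal basis of each $W_j$, $j\in S$, and regard its members as block vectors supported on $\{j\}$. Call the resulting vectors $\be_1,\dots,\be_K$, so that $K\le sk$. Since the $\ell_2$ norm of a coefficient vector is at most its $\ell_1$ norm,
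\begin{equation}\label{basis}
\|\bv_S\|_{2,1}\le\sum_{r=1}^K|\la\be_r,\bv\ra|\qquad\text{for all }\bv\in\cH .
\end{equation}

\begin{lemma}\label{recovery}
Let $\bT:\cH\to\cH$ satisfy
\begin{equation}\label{invariance}
\la\bT\bw,\bv\ra=\la\bw,\bv\ra\qquad\text{for all }\bw\in\cH,\ \bv\in\ker\AP,
\end{equation}
and put
\[
Z_j=\|(\bT\sgn(\bx))_j\|_2+\frac1K\sum_{r=1}^K\|(\bT\be_r)_j\|_2 .
\]
If $Z_j<1/K$ for all $j\in S$ and $Z_j<1$ for all $j\in\ov S$, then $(L1)$ recovers $\bx$.
\end{lemma}

\begin{proof}
Let $\bv\in\ker\AP$ be nonzero. By \eqref{basis}, \eqref{invariance} and the Cauchy--Schwarz inequality in each block,
\begin{align*}
|\la\sgn(\bx),\bv\ra|+\frac1K\|\bv_S\|_{2,1}
&\le|\la\bT\sgn(\bx),\bv\ra|+\frac1K\sum_{r=1}^K|\la\bT\be_r,\bv\ra|\\
&\le\sum_{j=1}^N Z_j\|v_j\|_2
<\frac1K\|\bv_S\|_{2,1}+\|\bv_{\ov S}\|_{2,1}.
\end{align*}
Thus $|\la\sgn(\bx),\bv\ra|<\|\bv_{\ov S}\|_{2,1}$, and so
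\[
\|\bx+\bv\|_{2,1}\ge\la\sgn(\bx),\bx+\bv\ra+\|\bv_{\ov S}\|_{2,1}>\|\bx\|_{2,1}.\qedhere
\]
\end{proof}

\subsection{Auxiliary results}

We use one classical moment inequality. Its short proof is included in the Appendix.

\begin{lemma}\label{twopoint}
Let $p\ge2$ be an even integer, and let $X,Y_1,\dots,Y_\ell$ be random vectors in $\R^d$, possibly dependent, with finite $p$-th moments. If $\eps_1,\dots,\eps_\ell$ are independent random signs, independent of $(X,Y_1,\dots,Y_\ell)$, then
\[
\Big\|X+\sum_{i=1}^\ell\eps_iY_i\Big\|_{L_p}^2\le\|X\|_{L_p}^2+p\sum_{i=1}^\ell\|Y_i\|_{L_p}^2 .
\]
\end{lemma}

We now construct $\bT$. Fix a step size $\tau>0$. Given $\bw\in\cH$, set $\bw^{(0)}=\bw$ and, for $n=1,\dots,m$,
\begin{equation}\label{iteration}
h^{(n)}=\sum_{i\in S}a_{ni}w_i^{(n-1)},\qquad
w_j^{(n)}=w_j^{(n-1)}-\tau a_{nj}P_jh^{(n)}\quad(j\in[N]).
\end{equation}
All iterates lie in $\cH$, and we define $\bT\bw=\bw^{(m)}$. This map satisfies \eqref{invariance}, because for $\bv\in\ker\AP$,
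\begin{equation}\label{step}
\la\bw^{(n-1)}-\bw^{(n)},\bv\ra=\tau\Big\la h^{(n)},\sum_{j=1}^Na_{nj}v_j\Big\ra=0 .
\end{equation}

\begin{lemma}\label{moments}
Let $A$ be a Bernoulli matrix, let $p\ge2$ be even, and let $0<\tau\le1/(1+p\nu)$. For every fixed $\bw\in\cH$ with $\supp(\bw)\subset S$ and $\|\bw\|_{2,\infty}\le1$,
\[
\|(\bT\bw)_j\|_{L_p}^2\le
\begin{cases}
e^{-\tau m},& j\in S,\\
p\nu\tau,& j\in\ov S.
\end{cases}
\]
\end{lemma}

\begin{proof}
Since $a_{nj}^2=1$ and $w_i^{(n-1)}\in W_i$, we can write \eqref{iteration} as
\[
w_j^{(n)}=(1-\tau1_S(j))\,w_j^{(n-1)}-\tau\sum_{i\in S\setminus\{j\}}a_{nj}a_{ni}\,P_jP_iw_i^{(n-1)} .
\]
For fixed $n$ and $j$, the products $a_{nj}a_{ni}$, $i\ne j$, are independent random signs. They are independent of $\bw^{(n-1)}$, which depends only on the earlier rows of $A$. With $M_n=\max_{i\in S}\|w_i^{(n)}\|_{L_p}^2$, Lemma~\ref{twopoint} and the definition of $\nu$ give
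\begin{equation}\label{recursion}
\|w_j^{(n)}\|_{L_p}^2\le(1-\tau1_S(j))^2\,\|w_j^{(n-1)}\|_{L_p}^2+p\nu\tau^2M_{n-1}.
\end{equation}
Taking the maximum over $j\in S$, we obtain
\[
M_n\le\big(1-2\tau+(1+p\nu)\tau^2\big)M_{n-1}\le(1-\tau)M_{n-1}.
\]
As $M_0\le1$, it follows that $M_m\le e^{-\tau m}$ and $\sum_{n=0}^{m-1}M_n\le1/\tau$. For $j\in\ov S$ we have $w_j^{(0)}=0$, so summing \eqref{recursion} over $n$ gives $\|w_j^{(m)}\|_{L_p}^2\le p\nu\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{sec:proof}

Choose
\[
p=2\lceil\log_4(N/\vare)\rceil,\qquad \tau=\frac1{1+16p\nu}.
\]
Since $\lceil t\rceil\le2t$ for $t\ge1/2$, we have $p\le4\log_4(N/\vare)\le3\ln(N/\vare)$. Hence \eqref{new} gives $\tau m\ge2\ln(4K)$.

Lemma~\ref{moments} applies to each of $\sgn(\bx),\be_1,\dots,\be_K$. By the triangle inequality in $L_p$,
\[
\|Z_j\|_{L_p}\le2e^{-\tau m/2}\le\frac1{2K}\quad(j\in S),\qquad
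\|Z_j\|_{L_p}\le2\sqrt{p\nu\tau}\le\frac12\quad(j\in\ov S).
\]
By Markov's inequality, each of the $N$ conditions on the $Z_j$ in Lemma~\ref{recovery} fails with probability at most $2^{-p}\le\vare/N$. With probability at least $1-\vare$ they all hold, and then $(L1)$ recovers $\bx$. \qed

\begin{remark}
The average over $\be_1,\dots,\be_K$ in $Z_j$ replaces the two spectral norm estimates of \cite[Theorem~3.4 and Lemma~3.8]{Ayaz}. Because we average before applying Markov's inequality, the union bound involves only $N$ events, however large $k$ is. Recursion \eqref{recursion} replaces the three vector estimates \cite[Lemmas~3.5--3.7]{Ayaz}, together with the choice of batch sizes and tolerances.
\end{remark}

\begin{remark}
Since $\nu\le\lambda^2s$, Theorem~\ref{main} requires about $1+\lambda^2s$ measurements, up to logarithms. When all off-diagonal entries of $\Lambda$ are comparable, \eqref{old} requires about $1+\lambda s$. We do not treat the separate results of \cite{Ayaz} on noisy measurements, or its variant with the condition $m\ge C(1+\lambda s)\ln(Nsk)\ln(\vare^{-1})$.
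\end{remark}

\section{Nonuniform recovery with Gaussian matrices}

This section is not needed for Theorem~\ref{main}. It shows that the same argument also improves \cite[Theorem~3.2]{Ayaz}, which is proved separately in \cite{AyazThesis} and requires $m\ge C(1+\lambda s)\ln^2(6Nk)\ln^2(\vare^{-1})$.

\begin{theorem}
If $A$ has independent standard Gaussian entries, the conclusion of Theorem~\ref{main} holds whenever $m\ge C'(1+\nu)\ln(N/\vare)\ln(4sk)$, where $C'$ is a universal constant.
\end{theorem}

\begin{proof}
Write $a_{nj}=\eps_{nj}\xi_{nj}$ with $\xi_{nj}=|a_{nj}|$. All these signs and magnitudes are independent. In \eqref{iteration} use $h^{(n)}=\sum_{i\in S}\eps_{ni}w_i^{(n-1)}$. Then \eqref{step} still holds, and
\[
w_j^{(n)}=(1-\tau\xi_{nj}1_S(j))\,w_j^{(n-1)}-\tau\xi_{nj}\sum_{i\in S\setminus\{j\}}\eps_{nj}\eps_{ni}\,P_jP_iw_i^{(n-1)} .
\]
Keep $p$, $\bw$ and $M_n$ as before. Take $\tau=c/(p(1+\nu))$ with a small universal constant $0<c\le e^{-6}/16$.

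For $j\in S$, apply Lemma~\ref{twopoint} conditionally on $\xi=\xi_{nj}$. Since $(1+p\nu)\tau\le1$,
\[
\E\|w_j^{(n)}\|_2^p\le M_{n-1}^{p/2}\,\E\big[((1-\tau\xi)^2+p\nu\tau^2\xi^2)^{p/2}\big]
\le M_{n-1}^{p/2}\,\E e^{-p\tau(\xi-\xi^2/2)} .
\]
The function $\theta\mapsto\E e^{-\theta(\xi-\xi^2/2)}$ is finite near $0$, and its derivative at $0$ is $1/2-\sqrt{2/\pi}<-1/4$. For small enough $c$ it is therefore at most $e^{-\theta/4}$ on $[0,c]$. As $p\tau\le c$, we get $M_n\le e^{-\tau n/2}$.

For $j\in\ov S$, condition on $\xi_{1j},\dots,\xi_{mj}$, which do not affect the blocks in $S$. Applying Lemma~\ref{twopoint} at each step gives
\[
\E\|w_j^{(m)}\|_2^p\le(p\nu\tau)^{p/2}\,\E Q^{p/2},\qquad
Q=\sum_{n=1}^m\tau e^{-\tau(n-1)/2}\xi_{nj}^2 .
\]
The weights in $Q$ are at most $1/(2p)$, and their sum is at most $\tau+2\le3$. For $0\le t\le1/4$ we have $\E e^{t\xi^2}=(1-2t)^{-1/2}\le e^{2t}$, so $\E Q^{p/2}\le\E e^{pQ/2}\le e^{3p}$. Hence $\|w_j^{(m)}\|_{L_p}^2\le e^6c\le1/16$.

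With $C'=12/c$ we have $\tau m\ge4\ln(4K)$. Thus $\|Z_j\|_{L_p}\le1/(2K)$ on $S$ and $\|Z_j\|_{L_p}\le1/2$ on $\ov S$, and we conclude as in Section~\ref{sec:proof}.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{twopoint}]
Write $p=2q$. Let $x,y\in\R^d$ be fixed vectors with norms $\alpha,\beta$, and let $\eps$ be a random sign. The quantity
\[
\E\|x+\eps y\|_2^{2q}=\E(\alpha^2+\beta^2+2\eps\la x,y\ra)^q
\]
is a polynomial in $\la x,y\ra^2$ with nonnegative coefficients. Replacing $\la x,y\ra$ by $\alpha\beta$ can only increase it, so
\[
\E\|x+\eps y\|_2^{2q}\le\E(\alpha+\eps\beta)^{2q}
=\sum_{r=0}^q\binom{2q}{2r}\alpha^{2q-2r}\beta^{2r}\le(\alpha^2+p\beta^2)^q .
\]
The last step uses $\binom{2q}{2r}=\binom qr\prod_{t=1}^r\frac{2q-2t+1}{2t-1}\le\binom qr p^r$. Apply this bound conditionally on $(X,Y_1)$ and use the triangle inequality in $L_q$:
\[
\|X+\eps_1Y_1\|_{L_p}^2\le\big\|\,\|X\|_2^2+p\|Y_1\|_2^2\,\big\|_{L_q}\le\|X\|_{L_p}^2+p\|Y_1\|_{L_p}^2 .
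\]
The general case follows by induction, since $\eps_\ell$ is independent of $(X+\sum_{i<\ell}\eps_iY_i,\,Y_\ell)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AyazThesis}
U.~Ayaz. \emph{Sparse Recovery with Fusion Frames}. Ph.D. thesis, University of Bonn, 2014.

\bibitem{Ayaz}
U.~Ayaz. Sparse recovery of fusion frame structured signals. arXiv:1804.02079, 2018.

\bibitem{ADR}
U.~Ayaz, S.~Dirksen, and H.~Rauhut. Uniform recovery of fusion frame structured sparse signals. \emph{Appl. Comput. Harmon. Anal.}, 41(2):341--361, 2016.

\bibitem{AR}
U.~Ayaz and H.~Rauhut. Nonuniform sparse recovery with subgaussian matrices. \emph{Electron. Trans. Numer. Anal.}, 41:167--178, 2014.

\bibitem{Bonami}
A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier}, 20(2):335--402, 1970.

\bibitem{BKR}
P.~Boufounos, G.~Kutyniok, and H.~Rauhut. Sparse recovery from combined fusion frame measurements. \emph{IEEE Trans. Inform. Theory}, 57(6):3864--3876, 2011.

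\bibitem{CP}
E.~Cand\`es and Y.~Plan. A probabilistic and RIPless theory of compressed sensing. \emph{IEEE Trans. Inform. Theory}, 57(11):7235--7254, 2011.

\bibitem{CRT}
E.~Cand\`es, J.~Romberg, and T.~Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. \emph{IEEE Trans. Inform. Theory}, 52(2):489--509, 2006.

\bibitem{CK}
P.~G. Casazza and G.~Kutyniok. Frames of subspaces. In \emph{Wavelets, Frames and Operator Theory}, pages 87--113. Amer. Math. Soc., 2004.

\bibitem{Donoho}
D.~Donoho. Compressed sensing. \emph{IEEE Trans. Inform. Theory}, 52(4):1289--1306, 2006.

\bibitem{DGross}
D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory}, 57(3):1548--1566, 2011.

\bibitem{LGross}
L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97(4):1061--1083, 1975.

\bibitem{HNTW}
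D.~Huang, J.~Niles-Weed, J.~A. Tropp, and R.~Ward. Matrix concentration for products. \emph{Found. Comput. Math.}, 22:1767--1799, 2022.

\bibitem{LLSW}
J.~Li, Z.~Lou, J.~Schmidt-Hieber, and W.~B. Wu. Statistical guarantees for high-dimensional stochastic gradient descent. arXiv:2510.12013, 2025.

\bibitem{SV}
T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15(2):262--278, 2009.

\bibitem{WH}
B.~Widrow and M.~E. Hoff. Adaptive switching circuits. In \emph{IRE WESCON Convention Record}, Part 4, pages 96--104, 1960.

\end{thebibliography}

\end{document}
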